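# On exactly minimax presmoothing without knowledge of the operator: derivatives and elliptic inverse problems in the dense regime

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study presmoothing for linear inverse problems in Gaussian white noise, in which $Kf$ is estimated first and $K^{-1}$ is applied afterwards. An aggregation rule with operator-valued weights is introduced. It takes $M$ estimators computed from part of the data, each judged by its own quadratic loss of finite rank. It returns one estimator that matches each of them in its own loss, up to a dimension-free term proportional to $\log M$.

From this oracle inequality we obtain a single presmoother on the $d$-torus, depending on neither the operator nor the smoothness, whose plug-in estimator attains the minimax $L_2$ risk up to a factor $1+o(1)$. This holds for every invertible elliptic pseudodifferential operator of order $-\gamma\le0$, over Hölder, Sobolev and Besov balls in the dense regime $\alpha>(1/p-1/2)_+(d+2\gamma)$. For univariate derivatives over Besov balls in the sparse regime, it loses a factor that can grow arbitrarily slowly. An unbounded factor is unavoidable there if all orders are to be served. The presmoother settles a question of existence and is not a practical algorithm.

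*MSC:* primary 62G05; secondary 62G20, 62C20

*Keywords:* Aggregation; Derivative; Exact minimax risk; Linear inverse problems; Oracle inequality; Plug-in estimator

## 1. Introduction

In a statistical linear inverse problem, a function $f$ has to be recovered from a noisy version of its image $g=Kf$. We work on the torus $\mathbb T^d$ and observe

$$dY(x)=g(x)\,dx+n^{-1/2}\,dW(x),\qquad g=Kf, \tag{1}$$

where $W$ is Gaussian white noise. Write $\|\cdot\|$ for the norm of $H=L_2(\mathbb T^d)$ and for the operator norm. The benchmark over a class $\mathscr F$ is the minimax risk

$$\inf_{\hat f}\sup_{f\in\mathscr F}E\|\hat f-f\|^2, \tag{2}$$

where the estimator may use both $K$ and $\mathscr F$.

The vaguelet–wavelet method of Abramovich and Silverman (1998) divides the task in two. The data are smoothed to give $\hat g$, and $f$ is estimated by $K^{-1}\hat g$. Cai (2002) used block thresholding in the first stage. For homogeneous operators of index $\gamma$ he obtained the optimal rate over Besov balls with $p\ge2$, and that rate up to a logarithmic factor for $p<2$ and $\alpha>\max\{1/p,(1/p-1/2)(1+2\gamma)\}$.

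In neither paper are the two stages really separate, because the threshold increases with $\gamma$. The underlying difficulty is that each operator imposes its own loss $\|K^{-1}(\hat g-g)\|^2$ on the smoother. These losses weigh the components of $g$ differently, and in general no basis diagonalizes them all. Can the data be smoothed once, with no knowledge of the inverse problem to be solved, and with no loss of efficiency?

We show that this is possible throughout the dense regime, at the level of exact constants. There is one sequence $\hat g_n$ such that the maximum risk of $K^{-1}\hat g_n$ is $1+o(1)$ times (2) for every invertible elliptic pseudodifferential operator $K$ of order $-\gamma\le0$. This holds over all the Hölder, Sobolev and Besov balls of Section 4 with $\alpha>(1/p-1/2)_+(d+2\gamma)$. The result comes from a general principle: in Gaussian noise, adapting to a list of quadratic losses costs no more than choosing from a list of estimators under one loss.

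Earlier work is reviewed in Section 2. Section 3.1 gives the aggregation rule and its oracle inequality, and Section 3.2 defines the presmoother. Section 4 contains a general risk bound, the exact minimax theorem, and an example showing that the family of operators must be restricted. Derivatives are treated in Section 5 and limitations are discussed in Section 6. Proofs are collected in Section 7.

## 2. Plug-in estimators and aggregation

### 2.1. Plug-in estimators

For a known operator with a wavelet–vaguelet decomposition (Donoho, 1995), adaptation at the optimal rate over Besov balls is well understood; see Johnstone and Paul (2014). Exact adaptation was obtained by Cavalier and Tsybakov (2002) for ellipsoids in the singular basis of a known operator, and by Zhang (2005) for Besov balls when $K$ is the identity.

Less is known when one estimate must serve several operators. The closest result is that of Efromovich (1998), who estimated a function and its derivatives simultaneously with sharp constants over $L_2$-Sobolev classes. That setting is diagonal in the Fourier basis, and linear rules are asymptotically minimax in it. Results on rates for differentiated estimators include Johnstone and Silverman (2005), Lepski (2016) and Liu and Li (2020). Bickel and Ritov (2003) studied the plug-in property for functionals.

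Schmidt-Hieber (2013) asked whether there is a generic way to merge estimators that are optimal for different losses. He noted that averaging them does not work. Theorem 1 gives such a method for quadratic losses of finite rank.

### 2.2. Aggregation

Under a single loss, progressive mixtures (Yang, 2000; Catoni, 2004) mimic the best of $M$ candidates at a cost of order $n^{-1}\log M$. The use of aggregation to obtain adaptive estimators, after splitting a Gaussian observation by auxiliary noise, is developed in Nemirovski (2000). We use both ideas.

We also borrow from sequential prediction. Freund et al. (1997) combine experts who are evaluated only on some rounds. Chernov and Vovk (2009) let each expert have its own proper mixable loss for binary outcomes. They choose the forecast so that a mixture of betting processes cannot grow. Our rule is a Gaussian, operator-valued version of that device, in which the forecast has a closed form and the mixture is exactly constant. The omnipredictors of Gopalan et al. (2022) have a related aim.

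## 3. The aggregation and presmoothing approach

### 3.1. Operator-weighted aggregation

Let $B_1,\dots,B_M$ be nonzero bounded operators of finite rank on $H$, and let $\pi_m>0$ satisfy $\sum_m\pi_m\le1$. Put

$$Q_m=B_m^*B_m/\|B_m\|^2,$$

and let $V$ be the range of $\sum_mQ_m$. Fix $0<\delta\le1$, and set $t_0=(1-\delta)n$ and $T=\delta n$.

1. With an independent cylindrical Brownian motion $Z'$, form $X_t=tY+Z'_t-(t/n)Z'_n$ for $0\le t\le n$. Then $X_t=tg+Z_t$, where $Z$ is a cylindrical Brownian motion. In particular, $X_t/t$ is an observation (1) with sample size $t$.

2. Compute candidates $v_1,\dots,v_M\in H$ from $X_{t_0}$ by any measurable rules.

3. For $w\in(0,\infty)^M$ define, with the inverse taken on $V$,
$$v(w)=\Big(\sum_mw_mQ_m\Big)^{-1}\sum_mw_mQ_mv_m,\qquad h_m(w)=Q_m\{v_m-v(w)\}. \tag{3}$$
Let the weights solve the Itô equations
$$dw_m=w_m\,\langle h_m(w),\,dX_t-v(w)\,dt\rangle,\qquad w_m(t_0)=\pi_m. \tag{4}$$

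4. Output $\bar v=T^{-1}\int_{t_0}^nv(w(t))\,dt$.

**Theorem 1.** *Equation (4) has a unique positive solution on $[t_0,n]$. For every $g\in H$ and every $m$,*

$$E\|B_m(\bar v-g)\|^2\le E\|B_m(v_m-g)\|^2+\frac{2\|B_m\|^2}{\delta n}\log\frac1{\pi_m}. \tag{5}$$

*Moreover, for each $m$ and $x>0$, with probability at least $1-e^{-x}$,*

$$\|B_m(\bar v-v_m)\|^2\le8\|B_m(v_m-g)\|^2+\frac{\|B_m\|^2}{\delta n}\Big(8\log\frac1{\pi_m}+32x\Big). \tag{6}$$

**Remark 1.** The operators need not commute, their ranks do not appear in the bounds, and $g$ is unrestricted. If all the $B_m$ equal one orthogonal projection and $\sum\pi_m=1$, then (4) is the equation for posterior probabilities and $\bar v$ is the progressive mixture.

**Remark 2.** The constant 2 in (5) cannot be reduced, even for a single loss. Take $n=\delta=1$, $\pi_m=1/M$ and $v_m=ae_m$, where the $e_m$ are orthonormal and $a^2=2(1-\eta)\log M$ with $0<\eta<1$. Let every $B_m$ be the projection on their span, and draw $g$ uniformly from the $v_m$. As $M\to\infty$, the largest null coordinate of $Y$ exceeds the true coordinate by an amount tending to infinity in probability. The posterior weight of the true index therefore tends to zero, and the Bayes risk is at least $(1-o(1))a^2$.

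### 3.2. The estimation procedure

Let $P_j$ be the projection on the frequencies $|\xi|\le2^j$. Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$.

For $\gamma,s>0$, a *problem of type $(\gamma,s)$* is a pair $(A,G)$. Here $A$ is a linear map from the trigonometric polynomials to $H$, the set $G\subset H$ is nonempty, and for some constant $C$

$$\|A\Delta_j\|\le C2^{j\gamma},\qquad\sup_{g\in G}\|\Delta_jg\|\le C2^{-j(\gamma+s)},\qquad j\ge0. \tag{7}$$

The target is $Ag=\sum_jA\Delta_jg$, and the minimax risk is

$$R_n(A,G)=\inf_{\hat f}\sup_{g\in G}E\|\hat f-Ag\|^2.$$

The infimum is over all estimators, whether of plug-in form or not. The risk (2) is $R_n(K^{-1},K\mathscr F)$.

A *dictionary* is any sequence of pairs $(A_m,G_m)$, $m\ge1$, with $A_m$ linear on the trigonometric polynomials and $G_m\subset H$ nonempty and bounded. Fix a dictionary and a sequence $b_n\to\infty$, as slow as we please, with $2\le b_n\le\log n$ for large $n$. Set

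$$\delta=1/b_n,\qquad J=\lceil b_n\log n\rceil,\qquad\ell=b_n^2\log n,\qquad\rho^2=\ell/T=b_n^3n^{-1}\log n.$$

We apply the rule of Section 3.1 to two groups of operators and candidates, omitting any zero operators.

* For $m\le e^n$ and $0\le j\le J$, use the operator $B=A_mP_j$ with weight $1/\{4m^2(J+1)\}$. Its candidate $v_{m,j}$ takes values in the closed convex hull $\mathcal C$ of $P_jG_m$ and satisfies
$$\sup_{g\in G_m}E\|B(v_{m,j}-g)\|^2\le R_{t_0}(B,G_m)+n^{-1}. \tag{8}$$
* For $0\le j\le J$, use the operator $\Delta_j$ with weight $1/\{2(J+1)\}$ and candidate $0$.

To obtain (8), project a nearly minimax estimator of $Bg$ on the compact convex set $B\mathcal C$. Then take the preimage of least norm in $\mathcal C$.

Finally, threshold the aggregate $\bar v$ with each resolution level as one block, and average out the auxiliary noise:

$$\tilde g_n=\sum_{j=0}^J\Delta_j\bar v\cdot I(\|\Delta_j\bar v\|>7\rho),\qquad\hat g_n=E(\tilde g_n\mid Y). \tag{9}$$

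**Remark 3.** The threshold does not involve $\gamma$. It is also far below the norm of the raw noise in a large block. Aggregation does the denoising, and thresholding only removes the small residue that an unbounded $A$ would amplify.

## 4. Asymptotic results

A problem need not belong to the dictionary. Let $(A,G)$ have type $(\gamma,s)$ and put $j_n=\lceil(\log_2n)/(2\gamma+2s)\rceil$. Its *complexity* is

$$c_n=\min\{\log m:\ \|(A-A_m)P_{j_n}\|\le n^{-3},\ \ d_H(G,G_m)\le n^{-3}\},$$

where $d_H$ is the Hausdorff distance in $H$ and $\min\emptyset=\infty$.

**Theorem 2.** *Let $(A,G)$ be a problem of type $(\gamma,s)$ with $G$ convex, and put $\varepsilon_n^2=b_n^3(\log n+c_n)/n$. There is a constant $C$, depending on the problem, such that for all large $n$ with $\varepsilon_n\le1$,*

$$\sup_{g\in G}\big(E\|A\hat g_n-Ag\|^2\big)^{1/2}\le\Big(\frac{R_n(A,G)}{1-1/b_n}\Big)^{1/2}+C\varepsilon_n^{\,s/(s+\gamma)}. \tag{10}$$

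A countable family can serve as its own dictionary, in which case $c_n=O(1)$ for each member. This gives a result that needs no structure beyond (7) and convexity.

**Corollary 1.** *For any countable family of problems with convex parameter sets, one presmoother satisfies*

$$\sup_{g\in G}E\|A\hat g_n-Ag\|^2=(1+o(1))R_n(A,G)$$

*for every member such that $R_n(A,G)/(b_n^3n^{-1}\log n)^{s/(s+\gamma)}\to\infty$.*

We now turn to uncountable families. A *pseudodifferential operator of order $\mu$* has the form

$$Su(x)=\sum_{\xi\in\mathbb Z^d}a(x,\xi)\,\hat u(\xi)\,e^{2\pi\mathrm i\,x\cdot\xi},\qquad|\partial_x^\kappa\partial_\xi^\lambda a(x,\xi)|\le C_{\kappa\lambda}(1+|\xi|)^{\mu-|\lambda|},$$

where $a$ is smooth on $\mathbb T^d\times\mathbb R^d$ and $S$ preserves real functions. It maps the Sobolev space $H^{r+\mu}$ boundedly to $H^r$ for every real $r$ (Ruzhansky and Turunen, 2010). By interpolation it maps $B^{r+\mu}_{2,\infty}$ to $B^r_{2,\infty}$.

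We call $K$ *invertible elliptic of order $-\gamma$* if $K$ and $K^{-1}$ are pseudodifferential operators of orders $-\gamma$ and $\gamma$. Examples are the identity, the fractional integrals $(1-\nabla^2)^{-\gamma/2}$, and the inverses of invertible elliptic differential operators with smooth variable coefficients.

A family $(\mathscr F_\theta)_{\theta\in\Theta}$ of nonempty bounded subsets of $H$, with $\Theta$ in a Euclidean space, is a *regular scale* if it is Hölder continuous at every point. That is, each $\theta$ has constants $C,c>0$ such that $d_H(\mathscr F_\theta,\mathscr F_{\theta'})\le C|\theta-\theta'|^c$ for $\theta'$ near $\theta$. Lemma 2 shows that the following are regular scales.

(i) The Besov balls $B^\alpha_{p,q}(M)$ with $1\le p,q\le\infty$ and $\alpha>d(1/p-1/2)_+$. In terms of the periodized Meyer wavelet coefficients $f_{j\cdot}$, they are defined by
$$\Big|\int f\Big|+\Big(\sum_j\big(2^{j(\alpha+d/2-d/p)}\|f_{j\cdot}\|_p\big)^q\Big)^{1/q}\le M.$$

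(ii) The Sobolev balls $\|(1-\nabla^2)^{\alpha/2}f\|_p\le M$, with $1<p<\infty$ and $\alpha>d(1/p-1/2)_+$.

(iii) The Hölder balls $\|f\|_\infty+\max_{|\kappa|=\lfloor\alpha\rfloor}[\partial^\kappa f]_{\alpha-\lfloor\alpha\rfloor}\le M$ of noninteger order $\alpha>0$, where $[\cdot]_a$ is the Hölder seminorm.

(iv) The sets $\{f:N_1(f)\le M_1,\dots,N_r(f)\le M_r\}$, indexed by $M_1,\dots,M_r>0$, for fixed seminorms that make these sets bounded in $H$. This covers Lipschitz balls of integer order and total variation balls.

**Theorem 3.** *Fix any countable collection of regular scales. There is a dictionary for which the presmoother (9) has the following property. Let $K$ be any invertible elliptic operator of order $-\gamma\le0$. Let $\mathscr F$ be any convex member of one of the scales that is bounded in $B^s_{2,\infty}$ and contains a translate of a ball of $B^\alpha_{\infty,1}$, where $\alpha,s>0$ and*

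$$2\alpha\gamma<s(d+2\gamma). \tag{11}$$

*Then*

$$\sup_{f\in\mathscr F}E\|K^{-1}\hat g_n-f\|^2=(1+o(1))\inf_{\hat f}\sup_{f\in\mathscr F}E\|\hat f-f\|^2. \tag{12}$$

For the balls (i)–(iii) one takes $s=\alpha-d(1/p-1/2)_+$, with $p=\infty$ in the Hölder case. Condition (11) then reads

$$\alpha>(1/p-1/2)_+(d+2\gamma).$$

For $d=1$ this includes the ranges of $(\alpha,p,q)$ in Theorems 1 and 2 of Cai (2002). A class with prescribed bounds on the total variation and the supremum norm has $\alpha=1$ and $s=1/2$, so (12) holds for it whenever $\gamma<d/2$.

Some restriction on the family of operators is necessary. Let $d=1$, fix $\alpha,\gamma>0$, and let $(e_\nu)_{\nu\ge1}$ be the real trigonometric basis ordered by frequency. For $\omega\in\{1/2,1\}^{\mathbb N}$ put

$$K_\omega e_\nu=\omega_\nu\nu^{-\gamma}e_\nu,\qquad\mathscr F=\{f:\ |\langle f,e_\nu\rangle|\le\nu^{-\alpha-1/2}\text{ for all }\nu\}.$$

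These problems have type $(\gamma,\alpha)$ and minimax risk of order $n^{-2\alpha/(2\alpha+2\gamma+1)}$. By Corollary 1, any countable set of them admits a common exactly minimax presmoother. The whole family does not.

**Theorem 4.** *For every sequence of estimators $\check g_n$ there is a fixed $\omega$ such that*

$$\limsup_{n\to\infty}\frac{\sup_{f\in\mathscr F}E\|K_\omega^{-1}\check g_n-f\|^2}{R_n(K_\omega^{-1},K_\omega\mathscr F)}>1.$$

## 5. Estimating all derivatives

Let $d=1$ and suppose that $g\in G=B^\beta_{p,q}(M)$, where $\sigma=\beta-(1/p-1/2)_+>0$. The derivatives $D^kg$ of integer order $0\le k<\sigma$ are square integrable. For an estimator $\check g_n$ write

$$\Gamma_n(\check g_n;k,G)=\frac{\sup_{g\in G}E\|D^k\check g_n-D^kg\|^2}{R_n(D^k,G)}.$$

The orders $k<\sigma(p\wedge2)/2$ form the dense regime. When $p<2$, the orders $\sigma p/2<k<\sigma$ form the sparse regime. There it is known that

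$$R_n(D^k,G)\asymp(n^{-1}\log n)^{1-k/\sigma}; \tag{13}$$

see Donoho et al. (1997) and Johnstone and Paul (2014).

**Theorem 5.** *Let $\hat g_n$ be the presmoother of Theorem 3, with the Besov scale included in the collection. The following hold for every $G$ as above.*

(a) *In the dense regime, $\Gamma_n(\hat g_n;k,G)\to1$.*

(b) *In the sparse regime, $\Gamma_n(\hat g_n;k,G)=O(b_n^3)$.*

(c) *Let $\check g_n$ be any estimator such that $E\|D^l\check g_n\|^2=O(1)$ at $g=0$ for every $l$. Then $\Gamma_n(\check g_n;k,G)\to\infty$ throughout the sparse regime.*

An estimator that is rate optimal in all the dense problems satisfies the hypothesis of (c). So the factor in (b), which can grow as slowly as we like, cannot be made bounded while (a) is retained. Tuning the smoother to the order of the derivative is thus unnecessary in the dense regime, even for exact constants. In the sparse regime, serving all orders at once has a cost.

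## 6. Concluding remarks

Theorem 1 is explicit and can be applied to any candidates, such as thresholding or Tikhonov estimators tuned to different operators. Its proof works in any separable Hilbert space, so it also covers Gaussian regression with a fixed design and known variance.

The presmoother (9) takes nearly minimax rules as its candidates and is not computationally efficient. The argument gives no formula for the minimax constants. We do not treat equality in (11), and we do not claim the pointwise adaptivity over Hölder classes considered by Cai (2002).

Theorem 1 does not extend to arbitrary norms. Take $n=1$ and let $g\in\mathbb R^N$ have independent coordinates $a\zeta_i$, with $\zeta_i$ Bernoulli$(1/4)$. Judge the constant candidate $a/4$ by squared error and the candidate $0$ by absolute error. The mean and the median of $\zeta_i$ differ, so

$$\min_uE\{(u-\zeta_i)^2+|u-\zeta_i|\}>3/16+1/4.$$

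For small fixed $a$, the same strict inequality holds for the Bayes risk given the data. Every estimator therefore has an excess risk of order $N$ over one of the two candidates.

## 7. Proofs

Throughout, $C$ and $c$ denote positive constants that may depend on the problem but not on $n$.

### 7.1. Proof of Theorem 1

We first show that $v(w)$ is bounded in $w$. Write $Q_m=\sum_ia_{mi}\otimes a_{mi}$, a finite sum. The vectors $a_{mi}$ span $V$, and $v(w)$ minimizes

$$\sum_{m,i}w_m\big(\langle a_{mi},u\rangle-\langle a_{mi},v_m\rangle\big)^2$$

over $u\in V$. For each set $S$ of pairs $(m,i)$ whose vectors form a basis of $V$, let $u_S\in V$ solve $\langle a_{mi},u\rangle=\langle a_{mi},v_m\rangle$ for $(m,i)\in S$.

By Cramer's rule and the Cauchy–Binet formula, $v(w)$ is a convex combination of the $u_S$, with coefficients proportional to $\det(a_S)^2\prod_{(m,i)\in S}w_m$. This is a classical identity; see Ben-Tal and Teboulle (1990). Hence $\sup_w\|v(w)\|$ is at most a multiple of $\max_m\|v_m\|$. The size of that multiple plays no further role.

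In the variables $\log w_m$, equation (4) reads

$$d\log w_m=\langle h_m,\,dX_t-v\,dt\rangle-\tfrac12\|h_m\|^2\,dt. \tag{14}$$

The coefficients are smooth in these variables and in the candidates. For fixed candidates they are bounded. There is therefore a unique strong solution on $[t_0,n]$. The laws of $X$ for different $g\in H$ are equivalent, so one measurable function of $X$ solves (14) under every $g$. Thus $\bar v$ is an estimator.

By (3), $\sum_mw_mh_m=0$. Summing (4) over $m$ shows that $\sum_mw_m$ is constant in time. Consequently $w_m(n)\le1$ for every $m$.

Fix $m$ and put

$$L=\log(1/\pi_m),\qquad|u|^2=\langle Q_mu,u\rangle,\qquad\mathcal M=\int_{t_0}^n\langle h_m,dZ_t\rangle.$$

Integrating (14) gives the pathwise inequality

$$\int_{t_0}^n\Big(\langle h_m,g-v\rangle-\tfrac12\|h_m\|^2\Big)dt\le L-\mathcal M. \tag{15}$$

Since $0\le Q_m\le I$, we have $\|h_m\|^2\le|v_m-v|^2$. Therefore

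$$|v-g|^2-|v_m-g|^2=2\langle h_m,g-v\rangle-|v_m-v|^2\le2\langle h_m,g-v\rangle-\|h_m\|^2.$$

By (15) and convexity,

$$|\bar v-g|^2\le|v_m-g|^2+2(L-\mathcal M)/T.$$

Given $X_{t_0}$, the integrand of $\mathcal M$ is bounded, so $\mathcal M$ has conditional mean zero. Taking first conditional and then unconditional expectations, and multiplying by $\|B_m\|^2$, proves (5).

For (6), put $U=\int_{t_0}^n|v_m-v|^2dt$. We have

$$\langle h_m,g-v\rangle=|v_m-v|^2+\langle Q_m(v_m-v),g-v_m\rangle\ge\tfrac34|v_m-v|^2-|v_m-g|^2.$$

Thus (15) gives $U/4\le L+T|v_m-g|^2-\mathcal M$.

The quadratic variation $\langle\mathcal M\rangle$ is at most $U$, and $\exp(-\mathcal M/4-\langle\mathcal M\rangle/32)$ has mean at most one. By Markov's inequality, $-\mathcal M\le U/8+4x$ with probability at least $1-e^{-x}$. On this event

$$U\le8L+8T|v_m-g|^2+32x.$$

Since $|\bar v-v_m|^2\le U/T$, this proves (6). □

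### 7.2. Proof of Theorem 2

**Lemma 1.** *For large $n$, all $g\in H$ and all $j\le J$,*

$$E\|\Delta_j\bar v\|^2\le8\|\Delta_jg\|^2+40\rho^2,\qquad E\|\Delta_j\tilde g_n\|^2\le48\|\Delta_jg\|^2+80\rho^2e^{-\ell}.$$

*Proof.* Apply (6) to the operator $\Delta_j$ and the candidate $0$. For large $n$ we have $\log(2J+2)\le\ell$, so

$$P\big(\|\Delta_j\bar v\|^2>8\|\Delta_jg\|^2+8\rho^2+32x/T\big)\le e^{-x}.$$

Integration gives the first bound, because $1/T\le\rho^2$. The first bound implies the second when $\|\Delta_jg\|>\rho$.

When $\|\Delta_jg\|\le\rho$, take $x=\ell+u$ to get

$$P\big(\|\Delta_j\bar v\|^2>48\rho^2+32u/T\big)\le e^{-\ell-u},\qquad u\ge0.$$

The block is retained only if $\|\Delta_j\bar v\|^2>49\rho^2$. Hence $E\|\Delta_j\tilde g_n\|^2\le(48\rho^2+32/T)e^{-\ell}$. □

By Jensen's inequality it suffices to prove (10) for $\tilde g_n$. Put

$$r_n=\varepsilon_n^{s/(s+\gamma)},\qquad j_*=\lceil\log_2(1/\varepsilon_n)/(\gamma+s)\rceil,\qquad P=P_{j_*}.$$

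For large $n$ we have $0\le j_*\le j_n\le J$ and

$$n^{-1/2}\le\rho\le\varepsilon_n\le r_n,\qquad2^{-j_*s}\le r_n,\qquad2^{j_*\gamma}\varepsilon_n\le Cr_n. \tag{16}$$

For $g\in G$ write

$$A(\tilde g_n-g)=AP(\bar v-g)+AP(\tilde g_n-\bar v)+A(I-P)\tilde g_n-A(I-P)g\equiv T_1+T_2+T_3-T_4.$$

By (7), (9) and (16),

$$\|T_2\|\le C\rho\sum_{j\le j_*}2^{j\gamma}\le Cr_n,\qquad\|T_4\|\le C\sum_{j>j_*}2^{-js}\le Cr_n. \tag{17}$$

Since $\ell/J\to\infty$, we have $2^{J\gamma}e^{-\ell/2}\to0$. Lemma 1 therefore yields

$$(E\|T_3\|^2)^{1/2}\le C\sum_{j_*<j\le J}2^{j\gamma}\big(2^{-j(\gamma+s)}+\rho e^{-\ell/2}\big)\le Cr_n. \tag{18}$$

It remains to bound $T_1$. Let $m$ attain $c_n$. Then $m\le e^n$, because $\varepsilon_n\le1$. Put $B=A_mP$ and $B_0=AP$. We have $\|B-B_0\|\le n^{-3}$, and both operators have norm at most $C2^{j_*\gamma}\le Cn^{1/2}$.

Lemma 1 gives $E\|\bar v-g\|^2\le C$. Also, $T^{-1}\log\{4m^2(J+1)\}\le C\varepsilon_n^2$. Hence (5) and (16) imply

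$$(E\|T_1\|^2)^{1/2}\le\big(E\|B(v_{m,j_*}-g)\|^2\big)^{1/2}+Cr_n. \tag{19}$$

Next we pass from the dictionary entry to the problem itself. Let $v$ be any estimator based on $X_{t_0}$ with values in a fixed ball of $H$. Let $g\in G$ and $g'\in G_m$ satisfy $\|g-g'\|\le2n^{-3}$, and let $B',B''\in\{B,B_0\}$. The losses $\|B'(v-g)\|^2$ and $\|B''(v-g')\|^2$ are at most $Cn$ and differ by at most $Cn^{-2}$. The two laws of $X_{t_0}$ are within $n^{1/2}\|g-g'\|$ in total variation. Thus

$$\big|E_g\|B'(v-g)\|^2-E_{g'}\|B''(v-g')\|^2\big|\le C/n.$$

Apply this first to $v_{m,j_*}$, using (8). Then apply it to a nearly minimax rule for $(B_0,G)$ with values in the closed convex hull of $PG$. We obtain

$$\sup_{g\in G}E\|B(v_{m,j_*}-g)\|^2\le R_{t_0}(B,G_m)+C/n\le R_{t_0}(B_0,G)+C/n. \tag{20}$$

The bound on $T_4$ in (17) gives

$$R_{t_0}(B_0,G)^{1/2}\le R_{t_0}(A,G)^{1/2}+Cr_n. \tag{21}$$

Finally, fix $g_0\in G$ and put $\lambda=(1-\delta)^{1/2}$. If $Y'$ observes $g$ with sample size $t_0$, then $g_0+\lambda(Y'-g_0)$ observes $g_0+\lambda(g-g_0)\in G$ with sample size $n$. Apply any estimator $\hat f$ to the latter observation and return $Ag_0+(\hat f-Ag_0)/\lambda$. This shows that

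$$R_{t_0}(A,G)\le R_n(A,G)/(1-\delta). \tag{22}$$

Combining (17)–(22) proves (10). □

### 7.3. Proof of Theorem 3

**Lemma 2.** *The families (i)–(iv) of Section 4 are regular scales, where (i) is parametrized by $(\alpha,1/p,1/q,M)$.*

*Proof.* Case (iv) follows by rescaling. In the other cases let $\eta=|\theta-\theta'|$ be small and put $N=\lfloor\eta^{-1/(2d+2)}\rfloor$. Let $S_N$ be wavelet truncation to the levels $2^j\le N$ in case (i), and the Fejér mean of degree $N$ in cases (ii) and (iii).

The map $S_N$ sends each ball into itself. The balls with parameters near $\theta$ are uniformly bounded in $B^{s'}_{2,\infty}$ for some $s'>0$, so $S_N$ moves their points by $O(N^{-c})$ in $H$. It is enough to show that the two norms have ratio $1+O(N^{d+1}\eta)$ on the range of $S_N$. Rescaling then gives $d_H=O(N^{-c}+\eta^{1/2})$.

In case (i), the level weights change by a factor $N^{O(\eta)}$. So do the $\ell_p$ and $\ell_q$ norms, which involve $O(N^d)$ coordinates.

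In case (ii), a polynomial $u$ of degree $N$ satisfies $\|u\|_\infty\le(2N+1)^d\|u\|_1$. Hence, for $p<p'$,

$$\|u\|_p\le\|u\|_{p'}\le(2N+1)^{d(1-p/p')}\|u\|_p.$$

Changing $\alpha$ multiplies each of the $O(N^d)$ Fourier coefficients by $1+O(\eta\log N)$, and each coefficient is at most $\|u\|_1$ in modulus.

In case (iii), Bernstein's inequality gives $\|\nabla u\|_\infty\le CN^{1-a}[u]_a$. Since $a<1$, the supremum defining $[u]_a$ may be restricted to distances of at least $c/N$. At those distances a change of exponent contributes a factor $N^{O(\eta)}$. □

Call an operator *elementary* if it is a partial derivative (the identity included), or the real part of an operator whose symbol is a finite sum of terms

$$z\exp\{2\pi\mathrm i(l\cdot x+2^{-h}l'\cdot\xi)\}\,I(|\xi|_\infty\le2^{h-1}),\qquad z\in\mathbb Q+\mathrm i\mathbb Q,\quad l,l'\in\mathbb Z^d,\quad h\in\mathbb N.$$

An elementary operator is described by a finite list of integers, which we write as a binary string.

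**Lemma 3.** *Let $S$ be a pseudodifferential operator and let $b,\eta>0$. For large $n$ there is an elementary operator $S'$, described by $O(n^{2d\eta}\log^2n)$ bits, such that $\|(S-S')P_j\|\le n^{-b}$ whenever $2^j\le n^b$.*

*Proof.* Let $S$ have order $\mu$ and symbol $a$. A smooth dyadic partition gives $a=\sum_{h\ge2}a_h$. Here $a_h$ is supported in $|\xi|_\infty\le2^{h-2}$ and, for $h>2$, in $|\xi|_\infty\ge2^{h-4}$. Only $O(\log n)$ pieces meet $|\xi|\le n^b$.

The functions $(x,\zeta)\mapsto2^{-h\mu}a_h(x,2^h\zeta)$ are supported in $|\zeta|_\infty\le1/4$. Each of their derivatives is bounded uniformly in $h$. Extend them periodically in $\zeta$. Their Fourier coefficients then decay faster than any power of $|l|+|l'|$, uniformly in $h$.

In each relevant piece, keep the terms with $|l|+|l'|\le n^\eta$ and round the coefficients to $O(\log n)$ binary digits. For any prescribed $b'$, this approximates $a$ within $n^{-b'}$ on $|\xi|\le n^b$ once $n$ is large. By the Cauchy–Schwarz inequality, the error in operator norm on those frequencies is at most $Cn^{bd/2-b'}$. Take $b'>b+bd/2$. □

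We can now define the dictionary. For each scale, and each dyadic cube that meets its parameter set, select one member whose parameter lies in the cube. List all pairs

$$(A',\,K'P_j\mathscr F'),$$

where $A'$ and $K'$ are elementary, $j\ge0$, and $\mathscr F'$ is a selected member. Order the pairs by the length of their binary descriptions. The logarithm of the index of a pair is then at most a constant times that length.

Let $K$ and $\mathscr F$ be as in the theorem, and first suppose that $\gamma>0$. By the mapping properties in Section 4, $(K^{-1},K\mathscr F)$ has type $(\gamma,s)$.

Choose $j$ with $2^{-js}\asymp n^{-4}$, so that $d_H(K\mathscr F,KP_j\mathscr F)\le Cn^{-4}$. Lemma 3 provides elementary operators $A'$ and $K'$ with

$$\|(K^{-1}-A')P_{j_n}\|\le n^{-4},\qquad\|(K-K')P_j\|\le n^{-4}.$$

Regularity of the scale provides a selected $\mathscr F'$, described by $O(\log n)$ bits, with $d_H(\mathscr F,\mathscr F')\le n^{-4}$. It follows that $d_H(K\mathscr F,K'P_j\mathscr F')\le Cn^{-4}$. Since $\eta$ in Lemma 3 is arbitrary, $c_n\le n^{o(1)}$. The square of the last term in (10) is therefore at most

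$$n^{-s/(s+\gamma)+o(1)}. \tag{23}$$

When $\gamma=0$, the problem has type $(\gamma',s-\gamma')$ for every small $\gamma'>0$, and (23) again follows.

We compare (23) with the minimax risk. Take a nonzero function $\varphi=(\nabla^2)^r\varphi_0$, with $\varphi_0\in C_c^\infty((0,1)^d)$ and $2r\ge\gamma$. For an integer $N$, the $N^d$ functions $\varphi_i(x)=\varphi(Nx-i)$ have disjoint supports and $\|\varphi_i\|=cN^{-d/2}$. Interpolation between $H$ and $H^{-2r}$ gives

$$\|K\varphi_i\|\le C\|\varphi_i\|_{H^{-\gamma}}\le CN^{-\gamma-d/2}.$$

Every sum $\sum_i\pm\varphi_i$ has $C^l$ norm $O(N^l)$ for each $l$, and hence $B^\alpha_{\infty,1}$ norm $O(N^\alpha)$. So $\mathscr F$ contains a hypercube $f_0+cN^{-\alpha}\sum_i\pm\varphi_i$.

For $N\asymp n^{1/(2\alpha+2\gamma+d)}$, adjacent vertices have bounded Kullback–Leibler divergence. Assouad's lemma (Tsybakov, 2009, Section 2.7) then gives

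$$R_n(K^{-1},K\mathscr F)\ge cN^{-2\alpha}\ge cn^{-2\alpha/(2\alpha+2\gamma+d)}. \tag{24}$$

Condition (11) says precisely that $2\alpha/(2\alpha+2\gamma+d)<s/(s+\gamma)$. Thus (23) is of smaller order than (24), and (12) follows from Theorem 2. □

### 7.4. Proof of Theorem 4

Put $\tau_\nu=n^{1/2}\nu^{-\alpha-\gamma-1/2}$ and $y_\nu=n^{1/2}\langle Y,e_\nu\rangle$. The $y_\nu$ are independent $N(\mu_\nu,1)$ variables with $|\mu_\nu|\le\omega_\nu\tau_\nu$. The squared error in coordinate $\nu$ has weight $n^{-1}\nu^{2\gamma}\omega_\nu^{-2}$.

The minimax risk is the weighted sum of the univariate minimax risks. It equals the Bayes risk under the product of the univariate least favorable priors. Uniformly in $\omega$, it is of order $n^{-1}N^{2\gamma+1}$, where $N=n^{1/(2\alpha+2\gamma+1)}$.

Let $S=\{\nu:1/2\le\tau_\nu\le1\}$. Then $|S|\asymp N$, and $\nu\asymp N$ on $S$. For a normal mean bounded by $\tau\le1$, the least favorable prior is uniform on $\{\pm\tau\}$ (Casella and Strawderman, 1981). For $\nu\in S$ the posterior mean is therefore

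$$\bar\mu_\nu=\omega_\nu\tau_\nu\tanh(\omega_\nu\tau_\nu y_\nu)\in[-1,1].$$

Let $u_\nu$ be $n^{1/2}\langle\check g_n,e_\nu\rangle$ clipped to $[-1,1]$. With expectations taken under the product prior, put

$$\mathcal D_n(\omega)=|S|^{-1}\sum_{\nu\in S}E\{(u_\nu-\bar\mu_\nu)^2\mid\omega\}\le4.$$

The excess Bayes risk of an estimator is its weighted mean squared distance from the posterior mean. Hence the ratio in the theorem is at least $1+c\,\mathcal D_n(\omega)$.

Now draw the $\omega_\nu$ independently and uniformly. The pairs $(\omega_\nu,y_\nu)$ are independent, so

$$E(u_\nu-\bar\mu_\nu)^2\ge E\operatorname{Var}(\bar\mu_\nu\mid y_\nu).$$

The right side is a continuous, strictly positive function of $\tau_\nu\in[1/2,1]$. Thus $E\mathcal D_n\ge c$ for large $n$. Since $\mathcal D_n\le4$, Fatou's lemma gives $E\limsup_n\mathcal D_n\ge c$. Some $\omega$ therefore has $\limsup_n\mathcal D_n(\omega)>0$. □

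### 7.5. Proof of Theorem 5

For $1\le k<\sigma$ the problem $(D^k,G)$ has type $(k,\sigma-k)$. Both $D^k$ and the identity are elementary, so the construction in Section 7.3 gives $c_n=O(\log n)$. The square of the last term in (10) is then at most

$$C(b_n^3n^{-1}\log n)^{1-k/\sigma}. \tag{25}$$

Together with (13), this proves (b).

Assouad's lemma, applied to the functions $g=cN^{-\beta}\sum_i\pm\varphi_i$, gives $R_n(D^k,G)\ge cn^{-2(\beta-k)/(2\beta+1)}$. Since $2\beta+1-2\sigma=2/(p\wedge2)$, we have

$$\frac{2(\beta-k)}{2\beta+1}<1-\frac k\sigma\quad\Longleftrightarrow\quad k<\frac{\sigma(p\wedge2)}2.$$

In the dense regime (25) is therefore negligible. This proves (a) for $k\ge1$. The case $k=0$ is contained in Theorem 3.

For (c), fix $x>0$ and put $a^2=xn^{-1}\log n$. Let $j$ be the largest integer with $a2^{j\sigma}\le M$, and let $\psi$ be a normalized periodized Meyer wavelet at level $j$. Then $g=a\psi\in G$. The frequencies of $\psi$ are of order $2^j$, so for every $l$

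$$|\langle u,\psi\rangle|\le C_l2^{-jl}\|D^lu\|. \tag{26}$$

Let $\mathcal E=\{|\langle\check g_n,\psi\rangle|\ge a/2\}$. By (26) and the hypothesis, $P_0(\mathcal E)\le C_la^{-2}2^{-2jl}$ for every $l$. Since $2^j$ is at least a positive power of $n$, the probability $P_0(\mathcal E)$ decays faster than any power of $n$. The Cauchy–Schwarz inequality now gives

$$P_g(\mathcal E)^2\le e^{na^2}P_0(\mathcal E)=n^xP_0(\mathcal E)\to0.$$

Outside $\mathcal E$, inequality (26) gives $\|D^k(\check g_n-g)\|\ge ca2^{jk}$. For large $n$, then,

$$E_g\|D^k(\check g_n-g)\|^2\ge ca^22^{2jk}\ge c\,(xn^{-1}\log n)^{1-k/\sigma},$$

with $c$ independent of $x$. Since $x$ is arbitrary, (c) follows from (13). □
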